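\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage{hyperref}
\allowdisplaybreaks

\newcommand{\Pb}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\hs}{\mathbb{H}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{fact}[theorem]{Fact}
\numberwithin{equation}{section}

\title{Intrinsic dimension Hoeffding inequalities\\ for operator intervals}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Hoeffding's inequality concerns variables confined to intervals, whereas its operator versions assume a bound on the squares of the summands. We determine what happens under the original assumption $L_i\preceq X_i\preceq U_i$. Let $\sigma^2$ and $d'$ be the norm and the intrinsic dimension of $\sum_i(U_i-L_i)^2/4$. The scalar exponent $-r^2/(2\sigma^2)$ survives, but the best prefactor is $\exp(\Theta(\sqrt{d'}))$ rather than a multiple of $d'$. The worst-case $(1-\delta)$-quantile of the maximum eigenvalue of an independent sum is $(1+o(1))\,\sigma(\sqrt{d'}+2\log(1/\delta))^{1/2}$ as $d'\to\infty$, uniformly in $\delta$. For martingales with adaptively chosen intervals, no prefactor depending only on $d'$ suffices, and we identify the necessary correction to the exponent up to a constant.
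\end{abstract}

\section{Introduction}

Sums of random self-adjoint operators appear whenever a covariance, a Hessian or a graph Laplacian is assembled from independent pieces. Often, all that is known about a piece is that it lies between two given operators. The Hessian of a convex loss lies between zero and a curvature bound, and the Laplacian of a random subgraph lies between zero and the Laplacian of the host graph.

For scalars, this is the situation studied by \citet{hoeffding}. If the $X_i$ are independent and centered, with $L_i\le X_i\le U_i$, then $S_n=\sum_{i\le n}X_i$ exceeds $r$ with probability at most $\exp(-r^2/(2\sigma^2))$, where $\sigma^2=\sum_i(U_i-L_i)^2/4$.

\paragraph{From squares to intervals.}
The operator inequalities that carry Hoeffding's name assume instead that $X_i^2\preceq A_i^2$. The dimension-free version of \citet{mr} implies that
\begin{align}\label{eq:square}
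\Pb\Big(\max_{i\le n}\lambda_{\max}(S_i)\ge r\Big)\le\frac{e}{e-1}\,d'\exp\Big(-\frac{r^2}{2\sigma^2}\Big)
\end{align}
whenever $\sum_iA_i^2$ has norm at most $\sigma^2$ and trace at most $d'\sigma^2$, with $d'\ge1$. The square root is operator monotone, so $X_i^2\preceq A_i^2$ implies $-|A_i|\preceq X_i\preceq|A_i|$. The converse is false. This raises a question that appears not to have been considered: \emph{what does \eqref{eq:square} become if we only know that $L_i\preceq X_i\preceq U_i$, and compute $\sigma^2$ and $d'$ from $\sum_i(U_i-L_i)^2/4$?}

\paragraph{The price of the weaker assumption.}
At confidence level $1-\delta$, inequality \eqref{eq:square} gives a bound of about $\sigma(2\log d'+2\log(1/\delta))^{1/2}$. For intervals, the term $2\log d'$ has to be replaced by $\sqrt{d'}$, and the other term is unchanged.
\begin{itemize}
\item \textbf{The exponent survives.} The tail is at most $\exp(32\sqrt{d'}-r^2/(2\sigma^2))$ for every $r\ge0$. No prefactor smaller than $\exp(\sqrt{d'-1}/2)$ is possible.
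\item \textbf{The leading constants are exact.} As $d'\to\infty$, the worst-case $(1-\delta)$-quantile is
\begin{align}\label{eq:quantile}
(1+o(1))\,\sigma\sqrt{\sqrt{d'}+2\log(1/\delta)},\qquad\text{uniformly in }\delta\in(0,1).
\end{align}
\item \textbf{The intrinsic dimension is the right parameter.} For every spectrum of the variance proxy, the worst-case value of $\E\|S_n\|$ is of order $\sigma(d')^{1/4}$.
\item \textbf{Adaptivity has an unbounded cost.} If the intervals may depend on the past, then for $d'\ge2$ and large $r$ the logarithm of the best prefactor is of order $(d'r^2/\sigma^2)^{1/3}$.
\end{itemize}

\section{Related work}

\paragraph{Operator-valued concentration inequalities.}
Bounds in terms of the intrinsic dimension were developed by \citet{hsu}, \citet{minsker} and \citet{tropp15}, and through PAC-Bayes arguments by \citet{zhivotovskiy}. The closest work to ours is \citet{mr}, which sharpened the constants and proved \eqref{eq:square}. We use its inequalities to control lower-order terms.

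\paragraph{Matrix-valued concentration inequalities.}
\citet{aw} treated intervals whose endpoints are multiples of the identity, where an interval bound amounts to a bound on a square. Hoeffding and Azuma inequalities under $X_i^2\preceq A_i^2$ appear in \citet{tropp12}, \citet{mackey} and \citet{howard}. Sharper results that use the full covariance of the sum include \citet{bbvh}, \citet{bvh}, \citet{tropp26} and \citet{fock}. Section~\ref{sec:comparison} discusses what variance-based bounds give for intervals.

\paragraph{Origins of the techniques.}
Conditioning on the deviation event and paying for it in relative entropy is the transportation method of \citet{marton}. The potential $\tr\sqrt\rho$ on density matrices was used for regret minimization and spectral sparsification by \citet{alo}. The weighted traces in Lemma~\ref{lem:weights} are those that define the operator Hilbert space of \citet{pisier}, where fourth roots of the dimension are familiar.

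\section{Background}\label{sec:background}

\paragraph{Operator intervals.}
Let $\hs$ be a real or complex separable Hilbert space. We write $|\cdot|$ for its norm, $\|\cdot\|$ and $\|\cdot\|_{\HS}$ for the operator and Hilbert--Schmidt norms, and $P^\perp=I-P$ for an orthogonal projection $P$. A \emph{state} is a positive operator of trace one. Let $(\F_i)$ be a filtration with $\F_0$ trivial, and put $\E_i=\E[\,\cdot\mid\F_i]$.

Throughout, $X_1,\dots,X_n$ are adapted compact self-adjoint operators with
\begin{align}\label{eq:interval}
\E_{i-1}X_i=0,\qquad L_i\preceq X_i\preceq U_i,
\end{align}
where $L_i$ and $U_i$ are predictable. We set
\begin{align*}
D_i=\frac{U_i-L_i}{2},\qquad Y_i=X_i-\frac{L_i+U_i}{2},\qquad S_i=\sum_{j\le i}X_j,\qquad V_i=\sum_{j\le i}D_j^2 .
\end{align*}
Then $-D_i\preceq Y_i\preceq D_i$ and $X_i=Y_i-\E_{i-1}Y_i$, so $-2D_i\preceq X_i\preceq2D_i$. In the \emph{independent case}, the $X_i$ are independent and the intervals are deterministic. The parameters $\sigma>0$ and $d'\ge1$ enter through the condition
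\begin{align}\label{eq:budget}
\|V_n\|\le\sigma^2,\qquad\tr V_n\le d'\sigma^2 .
\end{align}
Although $Y_i^2\preceq D_i^2$ may fail, the following substitute holds.

\begin{lemma}\label{lem:weights}
Let $-D\preceq Y\preceq D$ and $F,G\succeq0$ be matrices. Then $Y^2\preceq\|D\|D$ and
\begin{align*}
\tr(FYGY)\le(\tr F^2D^2)^{1/2}(\tr G^2D^2)^{1/2}.
\end{align*}
\end{lemma}

\begin{proof}
We can write $Y=D^{1/2}KD^{1/2}$ with $K$ self-adjoint and $\|K\|\le1$. The first claim follows from $KDK\preceq\|D\|I$. By Cauchy--Schwarz,
\begin{align*}
\tr(FYGY)=\tr\big(D^{1/2}FD^{1/2}\,K\,D^{1/2}GD^{1/2}\,K\big)\le(\tr FDFD)^{1/2}(\tr GDGD)^{1/2}.
\end{align*}
In an eigenbasis of $F$, we have $\tr FDFD=\sum_{a,b}F_aF_b|D_{ab}|^2\le\sum_{a,b}F_a^2|D_{ab}|^2=\tr F^2D^2$, and likewise for $G$.
\end{proof}

\paragraph{Change of measure.}
Let $Q$ be a probability measure on $\F_n$ with bounded density. Put $\pi_i=\E_i[dQ/d\Pb]$ and $f_i=\pi_i/\pi_{i-1}$, with $0/0=1$. Then $\E^Q_{i-1}Z=\E_{i-1}[f_iZ]$ for $\F_i$-measurable $Z$, and
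\begin{align}\label{eq:chain}
\sum_{i\le n}\E^Qh_i=\mathrm{KL}(Q\|\Pb),\qquad\text{where }h_i=\E_{i-1}[f_i\log f_i]\ge0.
\end{align}
If $Q=\Pb(\,\cdot\mid E)$, this relative entropy equals $\log(1/\Pb(E))$. We use Pinsker's inequality $\E_{i-1}|f_i-1|\le\sqrt{2h_i}$, as well as the scalar bound behind it \citep[proof of Lemma 2.5]{tsybakov}:
\begin{align}\label{eq:pinsker}
f\log f-f+1\ge\frac{3(f-1)^2}{2(f+2)},\qquad f\ge0.
\end{align}

\paragraph{The potentials $N$ and $T$.}
For $c>0$ and a state $\rho$ on a finite-dimensional space, define
\begin{align*}
N(\rho)=\tr\big[(\rho+cI)^{1/2}-\sqrt c\,I\big],\qquad T(\rho)=\tr\big[c\rho(\rho+cI)^{-1}\big].
\end{align*}
Both are traces of concave scalar functions of $\rho$, and are therefore concave. In every dimension, $0\le N\le1/(2\sqrt c)$ and $0<T\le1$.

\paragraph{Three known inequalities.}
The following facts are needed only for Theorem~\ref{thm:sharp}. Here $C$ denotes an absolute constant. The first is obtained by integrating tail bounds of \citet{mr}, namely Corollaries 5.2 and 5.3, and Theorem 7.1 with the first general self-normalized supermartingale of their Appendix C.

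\begin{fact}[Intrinsic dimension bounds]\label{fact:mr}
Let $v,\tau\ge1$. A random self-adjoint matrix $M$ satisfies $\E\|M\|\le C(\sqrt{v\log(e\tau)}+\log(e\tau))$ in each of the following cases.
\begin{enumerate}
\item[(a)] $M$ is centered Gaussian, or is a sum of independent centered self-adjoint matrices of norm at most $2$, and $\E M^2$ has norm at most $v$ and trace at most $\tau$.
\item[(b)] $M$ is a sum of self-adjoint martingale differences $M_i$, and almost surely both $\sum_iM_i^2$ and $\sum_i\E_{i-1}M_i^2$ have norm at most $v$ and trace at most $\tau$.
\end{enumerate}
\end{fact}

\begin{fact}[{\citealp[Lemma 3.4]{kleinrio}}]\label{fact:kr}
Let $X_1,\dots,X_n$ be independent and let $Z=\max_g\sum_ig_i(X_i)$, the maximum being over finitely many $g=(g_i)$. Suppose that $\E g_i(X_i)=0$, $|g_i|\le b$ and $\sum_i\E g_i(X_i)^2\le v$ for each $g$. Then, for $0<b\theta<2/3$,
\begin{align*}
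\log\E e^{\theta Z}\le\theta\,\E Z+\frac{\theta^2(v+2b\,\E Z)}{2-3b\theta}.
\end{align*}
\end{fact}

\begin{fact}[{Sudakov's inequality; see \citealp[Chapter 13]{blm}}]\label{fact:sudakov}
A bounded set $A\subset\mathbb R^m$ can be covered by at most $\exp(Cw^2/\varepsilon^2)$ Euclidean balls of radius $\varepsilon$, where $w=\E\sup_{a\in A}\ip ga$ and $g$ is standard Gaussian.
\end{fact}

\section{Master theorems}

The arguments behind \eqref{eq:square} need an upper bound on $X_i^2$ by the variance proxy, which we do not have. We instead condition on the deviation event and track what the first $i$ summands reveal about the direction of the deviation.

In this section $\hs$ is finite-dimensional and $V_n$ is bounded. We fix an event $E\in\F_n$ of positive probability and an $\F_n$-measurable unit vector $\xi$, and we define
\begin{align*}
Q=\Pb(\,\cdot\mid E),\qquad\rho_i=\E^Q_i[\xi\xi^*].
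\end{align*}
Thus $(\rho_i)$ is a $Q$-martingale of states.

\begin{theorem}\label{thm:master}
Assume \eqref{eq:interval}. For all $\theta>0$ and $0<c\le1/4$,
\begin{align}\label{eq:master}
\theta\,\E^Q\ip\xi{S_n\xi}\le\log\frac1{\Pb(E)}+\frac{\theta^2}2\,\E^Q\big[\ip\xi{V_n\xi}+c\tr V_n\big]+32N(\rho_0).
\end{align}
\end{theorem}

\begin{proof}
By scaling, take $\theta=1$. Fix $i$ and drop it from the notation. Write $\rho=\rho_{i-1}$, $\rho'=\rho_i$, $\E_p=\E_{i-1}$ and $\E_q=\E^Q_{i-1}$, and put
\begin{align*}
\kappa=(\rho+cI)^{1/2},\quad\kappa'=(\rho'+cI)^{1/2},\quad s^2=\tr\kappa^2D^2,\quad\gamma=\sqrt{1+c},\quad\Psi=N+\sqrt T.
\end{align*}
We will show that
\begin{align}\label{eq:step}
\E_q\tr\rho'X\le h+\frac{s^2}2+32\big(\Psi(\rho)-\E_q\Psi(\rho')\big).
\end{align}
This suffices. Indeed, $\E^Q\tr\rho_iX_i=\E^Q\ip\xi{X_i\xi}$, and $\E^Q\tr\rho_{i-1}D_i^2=\E^Q\ip\xi{D_i^2\xi}$ by predictability. Summing \eqref{eq:step} and using \eqref{eq:chain} gives \eqref{eq:master} with $\Psi(\rho_0)-\E^Q\Psi(\rho_n)$ in place of $N(\rho_0)$. Now $\Psi(\rho_0)\le N(\rho_0)+1$, while $\rho_n$ has rank one, so that $\Psi(\rho_n)=1+(\gamma-1)(1-\sqrt c/\gamma)\ge1$.

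Note that $(\tr\rho D)^2\le\tr\rho D^2\le s^2/\gamma^2$. If $s\ge4/\gamma$, then $X\preceq2D$ gives $\E_q\tr\rho'X\le2\tr\rho D\le s^2/2$, and \eqref{eq:step} follows because $\Psi$ is concave. So assume $s\le4/\gamma$. Let $y=\tr\rho Y$, which satisfies $|y|\le s$, and let $w=(s^2-y^2)^{1/2}$. Since $\E_q\rho'=\rho$,
\begin{align}\label{eq:split}
\E_q\tr\rho'X=(\E_qy-\E_py)+\E_q\tr(\rho'-\rho)Y.
\end{align}

\paragraph{Bounding the first term.}
We have $(f-1)y\le\frac{3(f-1)^2}{2(f+2)}+\frac{(f+2)y^2}6$. By \eqref{eq:pinsker},
\begin{align}\label{eq:scalar}
\E_qy-\E_py\le h+\frac{\E_qy^2+2\E_py^2}6\le h+\frac{s^2}2-\frac{\E_qw^2}6.
\end{align}

\paragraph{Centering the second term.}
Let $\Gamma=c^2\kappa^{-4}$, which is the gradient of $T$ at $\rho$. Put $Z=Y-y(I-\Gamma)$ and $t=\tr(\rho'-\rho)\Gamma$. Since $\tr(\rho'-\rho)=0$,
\begin{align}\label{eq:center}
\tr(\rho'-\rho)Y=\tr(\rho'-\rho)Z-yt.
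\end{align}
Writing $T=T(\rho)$, we claim that
\begin{align}\label{eq:variance}
\tr(\kappa Z\kappa Z)+y^2T\le\tfrac53\big(\tr(\kappa Y\kappa Y)-y^2\big)\le\tfrac53w^2.
\end{align}
The second inequality is Lemma~\ref{lem:weights}. For the first, work in an eigenbasis of $\rho$. The off-diagonal entries of $Z$ and $Y$ agree and contribute nonnegative terms, so it is enough to compare the diagonal contributions. Let $\beta_a=c/\kappa_a^2$, $b_a=\beta_a(1-\beta_a)\in[0,1/4]$ and $x_a=Y_{aa}-(1-\beta_a)y$. The eigenvalues of $\rho$ are $\kappa_a^2(1-\beta_a)$, and hence
\begin{align*}
Z_{aa}=x_a-b_ay,\qquad T=\sum_a\kappa_a^2b_a,\qquad\sum_a\kappa_a^2Y_{aa}^2-y^2=\sum_a\kappa_a^2(x_a^2+b_ay^2).
\end{align*}
The claim follows from $(x_a-b_ay)^2+b_ay^2\le\frac53x_a^2+(\frac52b_a+1)b_ay^2\le\frac53(x_a^2+b_ay^2)$.

\paragraph{Bounding the second term.}
Let $\Delta=\kappa'-\kappa$ and $\chi_1=\|\Delta\kappa^{-1/2}\|_{\HS}$. From $\rho'-\rho=\kappa\Delta+\Delta\kappa+\Delta^2$ and $\|\kappa\|\le\gamma$, we get
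\begin{align*}
\|\kappa^{-1/2}(\rho'-\rho)\kappa^{-1/2}\|_{\HS}\le2\sqrt\gamma\,\chi_1+\chi_1^2.
\end{align*}
Since $\E_q\kappa'^2=\kappa^2$,
\begin{align}\label{eq:hellinger}
\E_q\chi_1^2=\E_q\big[\tr\kappa^{-1}\kappa'^2-2\tr\kappa'+\tr\kappa\big]=2\big(N(\rho)-\E_qN(\rho')\big).
\end{align}
The scalar $t$ is treated in the same way. Concavity gives $T+t\ge T(\rho')>0$, and $\E_qt=0$. With $\chi_2=T^{-1/4}|\sqrt{T+t}-\sqrt T|$, it follows that
\begin{align*}
\frac{|t|}{\sqrt T}\le2\chi_2+\chi_2^2,\qquad\E_q\chi_2^2=2\big(\sqrt T-\E_q\sqrt{T+t}\big)\le2\big(\sqrt{T(\rho)}-\E_q\sqrt{T(\rho')}\big).
\end{align*}
Put $\chi=(\chi_1^2+\chi_2^2)^{1/2}$, so that $\E_q\chi^2\le2(\Psi(\rho)-\E_q\Psi(\rho'))$. Then
\begin{align*}
\tr(\rho'-\rho)Y\stackrel{(i)}\le\sqrt{5/3}\;w\,(2\sqrt\gamma\,\chi+\chi^2)\stackrel{(ii)}\le\frac{w^2}6+\Big(10\gamma+\frac{4\sqrt{5/3}}\gamma\Big)\chi^2\stackrel{(iii)}\le\frac{w^2}6+16\chi^2.
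\end{align*}
Here $(i)$ applies Cauchy--Schwarz to \eqref{eq:center} and uses \eqref{eq:variance}, $(ii)$ uses $2ab\le a^2/6+6b^2$ and $w\le4/\gamma$, and $(iii)$ holds for $1\le\gamma\le\sqrt{5/4}$. Together with \eqref{eq:split} and \eqref{eq:scalar}, this proves \eqref{eq:step}.
\end{proof}

The constant $1/2$ in \eqref{eq:master} is preserved because the two terms in \eqref{eq:split} share one variance budget: the motion of $\rho$ only sees the part $s^2-y^2$ that the scalar $y$ leaves unused. Centering $Y$ by $yI$ would reintroduce the ambient dimension, which is why we use $y(I-\Gamma)$ and the extra potential $T$. Bounding the two terms separately gives an additive inequality with a smaller numerical constant.

\begin{theorem}\label{thm:additive}
If \eqref{eq:interval} and \eqref{eq:budget} hold almost surely, then
\begin{align*}
\E^Q\ip\xi{S_n\xi}\le\sigma\Big(\sqrt8\,(d'+1)^{1/4}+\sqrt{2\log(1/\Pb(E))}\Big).
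\end{align*}
\end{theorem}

\begin{proof}
Take $\sigma=1$ and $c=1/d'$, and keep the notation above. The identities \eqref{eq:split} and \eqref{eq:hellinger} hold without restriction on $c$ or $s$. By Pinsker's inequality, $\E_qy-\E_py\le(2h\tr\rho D^2)^{1/2}$. By Cauchy--Schwarz and \eqref{eq:chain}, these terms contribute at most $\sqrt{2\log(1/\Pb(E))}$ in total.

Next, $\rho'-\rho=\kappa'\Delta+\Delta\kappa$ gives
\begin{align*}
\tr(\rho'-\rho)Y\le\big(\|\kappa^{1/2}Y\kappa'\|_{\HS}+\|\kappa^{1/2}Y\kappa\|_{\HS}\big)\chi_1.
\end{align*}
By $\kappa'^2\preceq\gamma\kappa'$ and Lemma~\ref{lem:weights}, $\E_q\|\kappa^{1/2}Y\kappa'\|_{\HS}^2\le\gamma s\,\E_q(\tr\kappa'^2D^2)^{1/2}\le\gamma s^2$. The same holds with $\kappa$ in place of $\kappa'$. Thus the second term in \eqref{eq:split} is at most $2s(\gamma\,\E_q\chi_1^2)^{1/2}$. Summed over $i$, the quantities $\E^Qs^2$ total at most $1+cd'=2$, and the quantities $\E^Q\chi_1^2$ total at most $2N(\rho_0)\le\sqrt{d'}$. These terms therefore contribute at most $2(2\gamma\sqrt{d'})^{1/2}=\sqrt8\,(d'+1)^{1/4}$.
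\end{proof}

\section{Concentration inequalities}\label{sec:inequalities}

In this section we consider the independent case under \eqref{eq:budget}, on an arbitrary separable $\hs$. The corollaries are proved in Appendix~\ref{app:corollaries}. Since $-X_i$ also lies in an interval of half-width $D_i$, each tail bound extends to the operator norm at the cost of a factor $2$. We start with the direct counterpart of \eqref{eq:square}.

\begin{corollary}[Hoeffding's inequality for operator intervals]\label{cor:hoeffding}
For all $r\ge0$,
\begin{align*}
\Pb\Big(\max_{i\le n}\lambda_{\max}(S_i)\ge r\Big)\le\exp\Big(32\sqrt{d'}-\frac{r^2}{2\sigma^2}\Big).
\end{align*}
\end{corollary}

At moderate confidence levels, the additive form is numerically better.

\begin{corollary}[Confidence bound]\label{cor:confidence}
For all $u\ge0$,
\begin{align*}
\Pb\Big(\max_{i\le n}\lambda_{\max}(S_i)\ge\sigma\big(\sqrt8\,(d'+1)^{1/4}+\sqrt{2u}\big)\Big)\le e^{-u}.
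\end{align*}
In particular, $\E\|S_n\|\le6\sigma(d')^{1/4}$.
\end{corollary}

The two corollaries only use the martingale property. Using independence, we obtain the exact leading constants.

\begin{theorem}[Sharp quantile]\label{thm:sharp}
For every $\eta>0$ there is a number $d_\eta$, depending only on $\eta$, such that for all $d'\ge d_\eta$ and all $u\ge0$,
\begin{align*}
\Pb\Big(\max_{i\le n}\lambda_{\max}(S_i)\ge(1+\eta)\,\sigma\sqrt{\sqrt{d'}+2u}\,\Big)\le e^{-u}.
\end{align*}
\end{theorem}

The proof is in Appendix~\ref{app:sharp}. It shows that if a fraction $\omega$ of the budget $\sigma^2$ is spent on raising the typical value of $\lambda_{\max}$, that value is at most about $\sqrt\omega\,\sigma(d')^{1/4}$, and only the fraction $1-\omega$ remains for Gaussian fluctuations. This is why the two contributions add in squares.

\section{Comparison to existing work and optimality}\label{sec:comparison}

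All our lower bounds come from one construction. Let $\lambda_1\ge\dots\ge\lambda_m>0$ with $m\ge2$, let $\tau=\sum_{j\ge2}\lambda_j$, and let $e_1,\dots,e_m$ be orthonormal. For $2\le j\le m$, put $a_j=\sqrt{\lambda_1\lambda_j/\tau}$, $b_j=\sqrt{\lambda_j}$ and
\begin{align}\label{eq:star}
D_j=a_je_1e_1^*+b_je_je_j^*,\qquad X_j=\pm\sqrt{a_jb_j}\,(e_1e_j^*+e_je_1^*),
\end{align}
with independent uniform signs. The operators $D_j\pm X_j$ are positive of rank one, so $-D_j\preceq X_j\preceq D_j$. Moreover, for every choice of signs,
\begin{align}\label{eq:starnorm}
\sum_jD_j^2=\sum_{j\ge1}\lambda_je_je_j^*,\qquad\lambda_{\max}\Big(\sum_jX_j\Big)=\Big(\sum_ja_jb_j\Big)^{1/2}=(\lambda_1\tau)^{1/4}.
\end{align}
Let $\overline\Phi$ denote the upper tail of the standard Gaussian distribution.

\begin{proposition}\label{prop:lower}
Consider the independent case.
\begin{enumerate}
\item[(a)] For every $d'>1$, there is a sum satisfying \eqref{eq:budget} for which $\lambda_{\max}(S_n)=\sigma(d'-1)^{1/4}$ surely.
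\item[(b)] Let $m=\lfloor d'\rfloor\ge2$ and $z^2>\sqrt{m-1}$. The supremum of $\Pb(\lambda_{\max}(S_n)\ge\sigma z)$ over sums satisfying \eqref{eq:budget} is at least $\overline\Phi\big((z^2-\sqrt{m-1})^{1/2}\big)$.
\item[(c)] For every nonzero compact $V\succeq0$, of finite or infinite trace,
\begin{align*}
2^{-1/4}(\|V\|\tr V)^{1/4}\le\sup_{V_n\preceq V}\E\|S_n\|\le6(\|V\|\tr V)^{1/4}.
\end{align*}
\end{enumerate}
\end{proposition}

\begin{proof}
For (a), take $\lambda_1=\sigma^2$ and $\tau=(d'-1)\sigma^2$ in \eqref{eq:starnorm}.

For (b), let $\sigma=1$ and $\omega=\sqrt{m-1}/z^2$. Use \eqref{eq:star} in dimension $m$ with all $\lambda_j=\omega$, which gives maximum eigenvalue $\omega z$. Append $k$ independent summands $\pm\sqrt{(1-\omega)/k}\,I$, so that $V_n=I$. As $k\to\infty$, $\lambda_{\max}(S_n)$ converges in distribution to $\omega z+\sqrt{1-\omega}\,g$, with $g$ standard Gaussian. The limit exceeds $z$ with probability $\overline\Phi(z\sqrt{1-\omega})$, as claimed.

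In (c), the upper bound is Corollary~\ref{cor:confidence}. For the lower bound, apply \eqref{eq:star} to the leading eigenvalues of $V$, or use the single summand $\pm\sqrt{\lambda_1}e_1e_1^*$. The fourth power of the supremum is then at least $\max\{\lambda_1(\tr V-\lambda_1),\lambda_1^2\}\ge\lambda_1\tr V/2$.
\end{proof}

By (a), any prefactor in front of $\exp(-r^2/(2\sigma^2))$ must be at least $\exp(\sqrt{d'-1}/2)$. In particular, \eqref{eq:square} does not extend to intervals: it already fails in dimension $110$. Since $\log\overline\Phi(x)\sim-x^2/2$, parts (a) and (b) match Theorem~\ref{thm:sharp} and establish \eqref{eq:quantile}. Part (c) shows that a finite trace is necessary for any bound at all.

It remains to see what earlier inequalities give under \eqref{eq:budget}. Lemma~\ref{lem:weights} yields $\|\sum_i\E X_i^2\|\le\sigma^2\sqrt{d'}$, and \eqref{eq:star} attains $\sigma^2\sqrt{d'-1}$. Bounds whose exponent is governed by this variance, including the Hoeffding, Bennett and Bernstein inequalities of \citet{mr}, can thus guarantee no better than $\sigma(d'-1)^{1/4}\sqrt{2\log(1/\delta)}$. They multiply the two terms that \eqref{eq:quantile} adds.

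The bounds of \citet{kleinrio} and \citet[Theorem 1.1]{tropp26} use the weak variance $\sup_{|x|=1}\operatorname{Var}\ip x{S_nx}$, which is at most $\sigma^2$. However, they add to it the product of the size of the summands and an expected maximum eigenvalue, and this product can be of order $\sigma^2(d')^{1/4}$. The convex distance inequality of \citet{talagrand} does give Gaussian deviations about the median on the scale $\sigma$, but it loses a constant factor in the exponent and does not locate the median.

\section{Concentration under martingale dependence}

We return to predictable intervals. The answer now depends on whether $V_n$ is dominated by a fixed operator or is controlled only through its norm and trace.

\begin{corollary}[Azuma's inequality for operator intervals]\label{cor:azuma}
Assume \eqref{eq:interval}.
\begin{enumerate}
\item[(a)] If $V_n\preceq V$ almost surely for a deterministic $V$ with $\|V\|\le\sigma^2$ and $\tr V\le d'\sigma^2$, then the bound of Corollary~\ref{cor:hoeffding} holds.
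\item[(b)] In general, for $z\ge0$, let $E_z$ be the event that some $i\le n$ satisfies $\lambda_{\max}(S_i)\ge\sigma z$, $\|V_i\|\le\sigma^2$ and $\tr V_i\le d'\sigma^2$. Then
\begin{align}\label{eq:cube}
\Pb(E_z)\le\exp\Big(-\frac{z^2}2+10(d'z^2)^{1/3}\Big).
\end{align}
Moreover, $\Pb(E_z)\le e^{-u}$ for $z=\sqrt8\,(d'+1)^{1/4}+\sqrt{2u}$.
\end{enumerate}
\end{corollary}

The cube root in \eqref{eq:cube} cannot be avoided.

\begin{proposition}\label{prop:adaptive}
Let $d'>1$ and $z>(d'-1)^{1/4}$. The supremum of $\Pb(\lambda_{\max}(S_n)\ge\sigma z)$ over matrix martingales satisfying \eqref{eq:interval} and \eqref{eq:budget} almost surely is at least
\begin{align*}
\overline\Phi\Big(\sqrt{z^2-((d'-1)z^2)^{1/3}}\,\Big).
\end{align*}
\end{proposition}

\begin{proof}
Let $\sigma=1$ and $\omega=((d'-1)/z^4)^{1/3}<1$. First run \eqref{eq:star} with $\lambda_1=\omega$ and $\lambda_j=(d'-1)/(m-1)$ for $j\ge2$, where $m$ is large enough that $\lambda_j\le\omega$. By \eqref{eq:starnorm}, the sum has a unit eigenvector $\xi$ with eigenvalue $\omega z$. Having observed $\xi$, append $k$ summands $\pm\sqrt{(1-\omega)/k}\,\xi\xi^*$ with fresh signs. This adds $(1-\omega)\xi\xi^*$ to the variance proxy, so $\|V_n\|\le1$ and $\tr V_n=d'$. As $k\to\infty$, the probability that $\ip\xi{S_n\xi}\ge z$ tends to $\overline\Phi(z\sqrt{1-\omega})$. Finally, $\omega z^2=((d'-1)z^2)^{1/3}$.
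\end{proof}

For fixed $d'>1$, the prefactor in front of $e^{-z^2/2}$ must therefore grow faster than every power of $z$. \citet{mr} ask whether the extra factor in their martingale inequality is needed. Proposition~\ref{prop:adaptive} does not address their setting, but it shows that for intervals the loss caused by martingale dependence is real and unbounded.

\section{Conclusion}

Under Hoeffding's own assumption, sums of self-adjoint operators keep the scalar tail exponent, and noncommutativity costs a deviation of order $\sigma(d')^{1/4}$. The intrinsic dimension describes this cost for every variance proxy, and \eqref{eq:quantile} gives the exact asymptotics of the worst-case quantile.

Two constants remain undetermined. Theorem~\ref{thm:sharp} and Proposition~\ref{prop:lower} identify the prefactor as $\exp((1/2+o(1))\sqrt{d'})$ when $r=x\sigma(d')^{1/4}$ with $x>1$ fixed. Uniformly in $r$, we have only proved the constant $32$ in place of $1/2$. We also do not know the best constant in \eqref{eq:cube}.

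\begin{thebibliography}{99}

\bibitem[Ahlswede and Winter(2002)]{aw}
Ahlswede, R. and Winter, A. (2002). Strong converse for identification via quantum channels. \emph{IEEE Transactions on Information Theory}, 48.

\bibitem[Allen-Zhu et~al.(2015)]{alo}
Allen-Zhu, Z., Liao, Z., and Orecchia, L. (2015). Spectral sparsification and regret minimization beyond matrix multiplicative updates. \emph{Proceedings of STOC}.

\bibitem[Bandeira et~al.(2023)]{bbvh}
Bandeira, A.~S., Boedihardjo, M.~T., and van Handel, R. (2023). Matrix concentration inequalities and free probability. \emph{Inventiones Mathematicae}, 234.

\bibitem[Bandeira et~al.(2026)]{fock}
Bandeira, A.~S., Kunisky, D., Nizi\'c-Nikolac, P., Pesenti, L., and Wang, R. (2026). Matrix concentration and equivalent operators on Fock spaces. arXiv:2610.01982.

\bibitem[Boucheron et~al.(2013)]{blm}
Boucheron, S., Lugosi, G., and Massart, P. (2013). \emph{Concentration Inequalities}. Oxford University Press.

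\bibitem[Brailovskaya and van Handel(2024)]{bvh}
Brailovskaya, T. and van Handel, R. (2024). Universality and sharp matrix concentration inequalities. \emph{Geometric and Functional Analysis}, 34.

\bibitem[Hoeffding(1963)]{hoeffding}
Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. \emph{Journal of the American Statistical Association}, 58.

\bibitem[Howard et~al.(2020)]{howard}
Howard, S.~R., Ramdas, A., McAuliffe, J., and Sekhon, J. (2020). Time-uniform Chernoff bounds via nonnegative supermartingales. \emph{Probability Surveys}, 17.

\bibitem[Hsu et~al.(2012)]{hsu}
Hsu, D., Kakade, S.~M., and Zhang, T. (2012). Tail inequalities for sums of random matrices that depend on the intrinsic dimension. \emph{Electronic Communications in Probability}, 17.

\bibitem[Klein and Rio(2005)]{kleinrio}
Klein, T. and Rio, E. (2005). Concentration around the mean for maxima of empirical processes. \emph{Annals of Probability}, 33.

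\bibitem[Mackey et~al.(2014)]{mackey}
Mackey, L., Jordan, M.~I., Chen, R.~Y., Farrell, B., and Tropp, J.~A. (2014). Matrix concentration inequalities via the method of exchangeable pairs. \emph{Annals of Probability}, 42.

\bibitem[Martinez-Taboada and Ramdas(2026)]{mr}
Martinez-Taboada, D. and Ramdas, A. (2026). Intrinsic dimension concentration inequalities for self-adjoint operators. arXiv:2602.13465.

\bibitem[Marton(1986)]{marton}
Marton, K. (1986). A simple proof of the blowing-up lemma. \emph{IEEE Transactions on Information Theory}, 32.

\bibitem[Minsker(2017)]{minsker}
Minsker, S. (2017). On some extensions of Bernstein's inequality for self-adjoint operators. \emph{Statistics \& Probability Letters}, 127.

\bibitem[Pisier(1996)]{pisier}
Pisier, G. (1996). The operator Hilbert space $OH$, complex interpolation and tensor norms. \emph{Memoirs of the American Mathematical Society}, 122.

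\bibitem[Talagrand(1995)]{talagrand}
Talagrand, M. (1995). Concentration of measure and isoperimetric inequalities in product spaces. \emph{Publications Math\'ematiques de l'IH\'ES}, 81.

\bibitem[Tropp(2012)]{tropp12}
Tropp, J.~A. (2012). User-friendly tail bounds for sums of random matrices. \emph{Foundations of Computational Mathematics}, 12.

\bibitem[Tropp(2015)]{tropp15}
Tropp, J.~A. (2015). An introduction to matrix concentration inequalities. \emph{Foundations and Trends in Machine Learning}, 8.

\bibitem[Tropp(2026)]{tropp26}
Tropp, J.~A. (2026). Comparison theorems for the extreme eigenvalues of a random symmetric matrix. arXiv:2603.04365.

\bibitem[Tsybakov(2009)]{tsybakov}
Tsybakov, A.~B. (2009). \emph{Introduction to Nonparametric Estimation}. Springer.

\bibitem[Zhivotovskiy(2024)]{zhivotovskiy}
Zhivotovskiy, N. (2024). Dimension-free bounds for sums of independent matrices and simple tensors via the variational principle. \emph{Electronic Journal of Probability}, 29.

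\end{thebibliography}

\appendix

\section{Proofs of corollaries}\label{app:corollaries}

We take $\sigma=1$ and, by Appendix~\ref{app:finite}, assume that $\hs$ is finite-dimensional. Setting $X_i=L_i=U_i=0$ after a stopping time preserves \eqref{eq:interval} and decreases $V_n$. We stop as soon as $\lambda_{\max}(S_i)$ reaches the threshold. Since $V_i$ is predictable, we can also stop just before it violates \eqref{eq:budget}. We apply the master theorems to the stopped sequence, with $E$ the event to be bounded and $\xi$ a measurable top eigenvector of $S_n$. On $E$, the quantity $\ip\xi{S_n\xi}$ is at least the threshold.

\subsection{Proof of Corollaries~\ref{cor:hoeffding} and~\ref{cor:azuma}(a)}

It suffices to prove the latter. We may assume $r^2\ge64\sqrt{d'}$. Take $\theta=r$ and $\sqrt c=32/r^2$, so that $c\le cd'\le1/4$.

Let $p_a$ be the eigenvalues of $\rho_0$, and let $v_a\in[0,1]$ be the diagonal entries of $V$ in a corresponding eigenbasis. Put $\mu=1-\tr\rho_0V=\sum_a(1-v_a)p_a$. The function $\nu(x)=\sqrt{x+c}-\sqrt c$ is concave and increasing, with $\nu(0)=0$ and $\nu(x)\le x/(2\sqrt c)$. Apply Jensen's inequality with weights $v_a/d'$, placing the remaining weight at zero. This gives
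\begin{align*}
N(\rho_0)=\sum_av_a\nu(p_a)+\sum_a(1-v_a)\nu(p_a)\le d'\nu(1/d')+\frac\mu{2\sqrt c}\le\sqrt{d'}+\frac{\mu-cd'}{2\sqrt c},
\end{align*}
where the last step uses $\sqrt{1+cd'}\le1+\sqrt{cd'}/2$. Since $16/\sqrt c=r^2/2$, Theorem~\ref{thm:master} yields
\begin{align*}
r^2\le\log\frac1{\Pb(E)}+\frac{r^2}2(1-\mu+cd')+32\sqrt{d'}+\frac{r^2}2(\mu-cd').
\end{align*}
The terms in $\mu-cd'$ cancel, and the claim follows.

\subsection{Proof of Corollaries~\ref{cor:confidence} and~\ref{cor:azuma}(b)}

The bounds by $e^{-u}$ are immediate from Theorem~\ref{thm:additive}. Integrating the two-sided tail gives $\E\|S_n\|\le\sqrt8\,(d'+1)^{1/4}+\sqrt{2\pi}\le6(d')^{1/4}$.

For \eqref{eq:cube}, let $x=(d'z^2)^{1/3}$. If $x<4$, then $z^2/2\le x^3/2\le8x$ and the bound is trivial. Otherwise, use Theorem~\ref{thm:master} with $\theta=z$, $\sqrt c=2/x$ and $N\le1/(2\sqrt c)$. It gives $\log\Pb(E_z)\le-z^2/2+2x+8x$.

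\section{Proof of Theorem~\ref{thm:sharp}}\label{app:sharp}

Again take $\sigma=1$ and $\hs$ finite-dimensional. Write $R=(d')^{1/4}$, $V=V_n$ and $S_J=\sum_{i\in J}X_i$. Fix $\varepsilon\in(0,1/12)$. Below, $O(\cdot)$ hides absolute constants, and $o(\cdot)$ refers to $d'\to\infty$ with $\varepsilon$ fixed, uniformly in everything else. We will show that, for all $\theta\ge R$,
\begin{align}\label{eq:mgf}
\log\E e^{\theta\lambda_{\max}(S_n)}\le\frac{\theta^2+R^2}2+\theta^2\big(O(\varepsilon)+o(1)\big).
\end{align}
For small $\varepsilon$ and then large $d'$, the error is at most $\eta\theta^2$. Doob's inequality for the submartingale $e^{\theta\lambda_{\max}(S_i)}$, with $\theta=\sqrt{R^2+2u}$ and threshold $(1+\eta)\theta$ for $\lambda_{\max}$, then proves the theorem.

By monotone convergence, we may replace $\lambda_{\max}(S_n)$ in \eqref{eq:mgf} by the maximum of $\ip\xi{S_n\xi}$ over an arbitrary finite set of unit vectors. The argument has four steps.

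\paragraph{Step 1: the variance is large in only a few directions.}
By diagonalizing a covariance, choose deterministic self-adjoint matrices $B_j$ such that
\begin{align}\label{eq:B}
\sum_jq(B_j)=\sum_i\big(\E q(X_i)+q(D_i)\big)
\end{align}
for every quadratic form $q$ on the real space of self-adjoint matrices. If $q\ge0$, then $\E q(X_i)\le\E q(Y_i)$. Hence Lemma~\ref{lem:weights} and Cauchy--Schwarz give
\begin{align}\label{eq:Bweights}
\sum_j\tr(FB_jGB_j)\le2(\tr F^2V)^{1/2}(\tr G^2V)^{1/2},\qquad F,G\succeq0.
\end{align}
Let $\ell=\lceil(d')^{1/8}\rceil$. Padding with zeros, we may assume $\dim\hs\ge\ell^2$. Let $P$ project onto $\ell$ leading eigenvectors of $W=\sum_jB_j^2$, and let $P_1$ project onto $\ell^2$ leading eigenvectors of $W_1=\sum_jB_jPB_j$. By \eqref{eq:Bweights}, we have $\tr W\le2d'$, $\tr PW\le2\sqrt{\ell d'}$ and $\tr P_1W_1\le2\ell^{3/2}$. Therefore
\begin{align}\label{eq:tails}
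\|P^\perp WP^\perp\|\le2\sqrt{d'/\ell}\le2(d')^{7/16},\qquad\|P_1^\perp W_1P_1^\perp\|\le2\ell^{-1/2}.
\end{align}
For every index set $J$ we have $\E S_J^2\preceq W$, and for every deterministic projection $\Pi$,
\begin{align}\label{eq:means}
\E\|S_J\|=O(R),\qquad\E\|P^\perp S_JP^\perp\|=o(R),\qquad\E\|\Pi S_J\Pi\|_{\HS}^2\le2\tr\Pi.
\end{align}
These follow from Corollary~\ref{cor:confidence}, Fact~\ref{fact:mr}(a) and \eqref{eq:Bweights}, respectively. Fact~\ref{fact:mr}(a) also gives $\E\|\sum_jg_jP^\perp B_jP^\perp\|=o(R)$ for independent standard Gaussian $g_j$.

\paragraph{Step 2: a partition of the unit vectors.}
Put $a_i(\xi)=\ip\xi{D_i\xi}$, so that $\sum_ia_i(\xi)^2\le1$ and $|\ip\xi{X_i\xi}|\le2a_i(\xi)$. We claim that, for large $d'$, the unit sphere can be split into $e^{o(R^2)}$ cells such that any $\xi,\xi'$ in the same cell satisfy
\begin{align}\label{eq:cell}
|P\xi-P\xi'|\le\varepsilon,\qquad\sum_i\E\big(\ip\xi{X_i\xi}-\ip{\xi'}{X_i\xi'}\big)^2+\sum_i\big(a_i(\xi)-a_i(\xi')\big)^2=O(\varepsilon^2).
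\end{align}
By \eqref{eq:B}, the second condition says that the vector $(\ip\xi{B_j\xi})_j$ varies by $O(\varepsilon)$ in Euclidean norm. With $x=P\xi$ and $w=P^\perp\xi$, its entries are
\begin{align*}
\ip x{B_jx}+2\operatorname{Re}\ip{P_1w}{B_jx}+2\operatorname{Re}\ip{P_1^\perp w}{B_jx}+\ip w{B_jw}.
\end{align*}
Taking rank-one weights in \eqref{eq:Bweights} gives $\sum_j|\ip y{B_jx}|^2\le2|y|^2|x|^2$ for all $x,y$. So the first two terms define an $O(1)$-Lipschitz function of $(x,P_1w)$. This pair lies in a bounded set of dimension $O(\ell^2)$, which splits into $e^{O(\ell^2\log(1/\varepsilon))}=e^{o(R^2)}$ parts of diameter at most $\varepsilon$. The vector given by the third term has norm $O(\ell^{-1/4})=o(1)$ by \eqref{eq:tails}. The vectors given by the fourth term are covered by $e^{o(R^2)}$ balls of radius $\varepsilon$, by Fact~\ref{fact:sudakov} and Step 1. The common refinement of the two partitions proves the claim.

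Since $R\le\theta$, it suffices to prove \eqref{eq:mgf} for the maximum over a finite subset $\mathcal C$ of one cell. Fix $\xi_0\in\mathcal C$ and define
\begin{align*}
K=\{i:a_i(\xi_0)>\varepsilon/\theta\},\quad J=\{1,\dots,n\}\setminus K,\quad Z_K=\max_{\xi\in\mathcal C}\ip\xi{S_K\xi},\quad Z_J=\max_{\xi\in\mathcal C}\ip\xi{S_J\xi}.
\end{align*}
The maximum of $\ip\xi{S_n\xi}$ over $\mathcal C$ is at most $Z_K+Z_J$, and these two variables are independent. For a state $\rho$, let
\begin{align*}
\alpha(\rho)=\sum_{i\in K}(\tr\rho D_i)^2,\qquad\beta(\rho)=\sum_{i\in J}\E(\tr\rho X_i)^2.
\end{align*}
Both are squared seminorms, and both are at most one on states. By \eqref{eq:cell}, on the convex hull of $\{\xi\xi^*:\xi\in\mathcal C\}$ they are within $O(\varepsilon)$ of their values $\alpha_0,\beta_0$ at $\xi_0\xi_0^*$.

\paragraph{Step 3: fluctuations within a cell.}
We first treat $K$, which has at most $\theta^2/\varepsilon^2$ elements. Let $Q$ have density proportional to $e^{\theta Z_K}$, so that $\log\E e^{\theta Z_K}=\theta\,\E^QZ_K-\mathrm{KL}(Q\|\Pb)$. Let $M=\sum_{i\in K}M_i$, where $M_i=X_i-\E^Q_{i-1}X_i$.

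Since $-2D_i\preceq M_i\preceq2D_i$ and $\|D_i\|\le1$, Lemma~\ref{lem:weights} gives $M_i^2\preceq4D_i$ and $\tr M_i^2\le4\tr D_i^2$. Also $\|\sum_{i\in K}D_i\|\le\sqrt{|K|}\le\theta/\varepsilon$ by Cauchy--Schwarz. Fact~\ref{fact:mr}(b) under $Q$, with $v=4\theta/\varepsilon$ and $\tau=4d'$, yields $\E^Q\|M\|=o(\theta)$. By Pinsker's inequality, $\E^Q_{i-1}X_i=\E_{i-1}[(f_i-1)Y_i]\preceq\sqrt{2h_i}\,D_i$. Therefore
\begin{align*}
\theta Z_K\le\theta\|M\|+\sum_{i\in K}h_i+\frac{\theta^2}2\max_{\xi\in\mathcal C}\alpha(\xi\xi^*),
\end{align*}
and \eqref{eq:chain} gives
\begin{align}\label{eq:large}
\log\E e^{\theta Z_K}\le\theta^2\big(\alpha_0/2+O(\varepsilon)+o(1)\big).
\end{align}

Now let $J(\xi)=\{i\in J:a_i(\xi)\le2\varepsilon/\theta\}$. If $i\in J\setminus J(\xi)$, the difference $a_i(\xi)-a_i(\xi_0)$ exceeds both $\varepsilon/\theta$ and $a_i(\xi)/2$. Hence, by \eqref{eq:cell},
\begin{align*}
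\sum_{i\in J\setminus J(\xi)}a_i(\xi)\le\frac{2\theta}\varepsilon\sum_i\big(a_i(\xi)-a_i(\xi_0)\big)^2=O(\varepsilon\theta).
\end{align*}
So $Z'=\max_{\xi\in\mathcal C}\sum_{i\in J(\xi)}\ip\xi{X_i\xi}$ differs from $Z_J$ by $O(\varepsilon\theta)$ surely, and $\E Z'=O(\theta)$ by \eqref{eq:means}. Fact~\ref{fact:kr} applies to $Z'$ with $b=4\varepsilon/\theta$ and $v=\beta_0+O(\varepsilon)$. It gives
\begin{align}\label{eq:small}
\log\E e^{\theta Z_J}\le\theta\,\E Z_J+\theta^2\big(\beta_0/2+O(\varepsilon)\big).
\end{align}

\paragraph{Step 4: the mean uses the remaining variance.}
Let $\xi\in\mathcal C$ be a random maximizer for $Z_J$, and put $\rho=\E\xi\xi^*$ and $\bar\xi=\E\xi$. Let $\Pi$ be the spectral projection of $\rho$ onto the eigenvalues larger than $\varepsilon^2$, and let $\zeta=\Pi\bar\xi$. Then $\tr\Pi\le\varepsilon^{-2}$, and $\bar\xi\bar\xi^*\preceq\rho$ implies $|\Pi^\perp\bar\xi|\le\varepsilon$. We have the identities
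\begin{align*}
Z_J&=2\operatorname{Re}\ip\xi{S_JP\xi}-\ip{P\xi}{S_JP\xi}+\ip{P^\perp\xi}{S_JP^\perp\xi},\\
P\xi&=\zeta+(P\xi-P\bar\xi)+\Pi^\perp\bar\xi-P^\perp\bar\xi.
\end{align*}
In the first line, the last two terms have expected absolute value $o(R)$ by \eqref{eq:means}. In the second, the two middle vectors have norm at most $\varepsilon$, and $\E|S_JP^\perp\bar\xi|^2\le\|P^\perp WP^\perp\|=o(R^2)$. Finally, $\E|\ip{\Pi\xi}{S_J\zeta}|\le\sqrt2/\varepsilon$ by \eqref{eq:means}. Since $\E\|S_J\|=O(R)$, we obtain
\begin{align}\label{eq:reduced}
\E Z_J\le2\,\E|\ip{\Pi^\perp\xi}{S_J\zeta}|+R\big(O(\varepsilon)+o(1)\big).
\end{align}

If $\operatorname{rank}\rho>d'$, choose $c>0$ by continuity so that $\tr\min(\rho,c)=cd'$. Otherwise let $c=0$. Put $F=\max(\rho,c)^{1/2}$. Here the minimum and maximum are applied to eigenvalues. Inverses are taken on the range of $F$, which contains $\zeta$ and, almost surely, $\xi$. In both cases,
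\begin{align}\label{eq:water}
\tr F^2V\le\tr(\rho-cI)_++cd'=1,\qquad\tr\rho F^{-2}\le d'.
\end{align}
Let $m=\tr\Pi\rho$. By Cauchy--Schwarz and \eqref{eq:water},
\begin{align*}
\E|F^{-1/2}\Pi^\perp\xi|^2=\tr\Pi^\perp\rho F^{-1}\le\sqrt{(1-m)d'}.
\end{align*}
Since $\zeta\zeta^*\preceq\Pi\rho\Pi\preceq F^2$, we also have $|F^{-1/2}\zeta|^2\le|\zeta|\,|F^{-1}\zeta|\le\sqrt m$. Write $\widetilde A=F^{1/2}AF^{1/2}$ and define
\begin{align*}
\omega=2\,\E\|\Pi^\perp\widetilde S_J\Pi\|_{\HS}^2=2\sum_{i\in J}\E\|\Pi^\perp\widetilde X_i\Pi\|_{\HS}^2.
\end{align*}
The operators $F$ and $\Pi$ commute, so another application of Cauchy--Schwarz gives
\begin{align}\label{eq:width}
2\,\E|\ip{\Pi^\perp\xi}{S_J\zeta}|\le2\big(m(1-m)d'\big)^{1/4}\sqrt{\omega/2}\le R\sqrt\omega.
\end{align}

It remains to compare $\omega$ with $\alpha_0+\beta_0$. In an eigenbasis of $\rho$, Jensen's inequality and $\rho\preceq F^2$ give $(\tr\rho X_i)^2\le\sum_a(\widetilde X_i)_{aa}^2$. The diagonal is disjoint from the two off-diagonal blocks determined by $\Pi$. Hence, by Lemma~\ref{lem:weights}, for $i\in J$,
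\begin{align*}
\E(\tr\rho X_i)^2+2\,\E\|\Pi^\perp\widetilde X_i\Pi\|_{\HS}^2\le\E\|\widetilde X_i\|_{\HS}^2\le\E\|\widetilde Y_i\|_{\HS}^2\le\tr F^2D_i^2.
\end{align*}
For $i\in K$ we have $(\tr\rho D_i)^2\le\tr\rho D_i^2\le\tr F^2D_i^2$. Summing over $i$ and using \eqref{eq:water} gives $\alpha(\rho)+\beta(\rho)+\omega\le1$. By Step 2, $\alpha_0+\beta_0+\omega\le1+O(\varepsilon)$.

Combining \eqref{eq:large}, \eqref{eq:small}, \eqref{eq:reduced} and \eqref{eq:width} with $\theta R\sqrt\omega\le(\theta^2\omega+R^2)/2$, we conclude that
\begin{align*}
\log\E e^{\theta(Z_K+Z_J)}\le\frac{\theta^2}2(\alpha_0+\beta_0+\omega)+\frac{R^2}2+\theta^2\big(O(\varepsilon)+o(1)\big).
\end{align*}
This proves \eqref{eq:mgf}, and with it the theorem.

\section{Finite-rank reduction}\label{app:finite}

Let $P_m$ be deterministic finite-rank projections increasing to the identity. On $P_m\hs$, the compressions $P_mX_iP_m$ satisfy \eqref{eq:interval} with half-widths $P_mD_iP_m$, and they are independent if the $X_i$ are. Since $(P_mD_iP_m)^2\preceq P_mD_i^2P_m$, their variance proxy at time $i$ is at most $P_mV_iP_m$. All norm and trace bounds are therefore inherited, and a deterministic bound $V$ is replaced by $P_mVP_m$.

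Moreover, $\lambda_{\max}(P_mS_iP_m)\to\lambda_{\max}(S_i)$ for each $i$. If $\lambda_{\max}(S_i)\ge r$ and $r'<r$, then the compressed sum reaches $r'$ for all large $m$. By Fatou's lemma, the probability at level $r$ is at most the finite-dimensional bound at level $r'$. All our bounds are continuous in the threshold, so letting $r'\uparrow r$ extends them to $\hs$.

\end{document}
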